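# Two-Sample Tests for Manifold Data with Small Reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-sample testing when the data are drawn on a fixed closed $d$-dimensional Riemannian manifold and observed through an unknown isometric embedding of reach at least $\tau$. For densities that are intrinsically Hölder of order $\beta\le2$, with $n$ samples from each, we prove that the smallest detectable squared $L^2$-divergence is of order
$$n^{-4\beta/(d+4\beta)}+\min\{1,\ n^{-1}\tau^{-d/2},\ n^{-2}\tau^{-3d/2}\}.$$
The bounds match up to constants on every such manifold, in every ambient dimension above a threshold depending on $d$. The rate is attained by a graph-distance kernel whose bandwidth grows with the local sample density. For kernels chosen before seeing the data, the best rate is the same expression without the last entry of the minimum, so such kernels can lose a power of $n$ when $d<4\beta$. For densities bounded below and $2\le d<4\beta$, the optimal rate drops by a power of $n$ as $n\tau^d$ passes between two constants.

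## 1 Introduction

A two-sample test receives independent samples
$$x_1,\dots,x_n\sim p,\qquad y_1,\dots,y_n\sim q$$
in $\mathbb R^m$ and decides whether to reject $H_0:p=q$. Kernel tests such as the Maximum Mean Discrepancy (MMD) test [10] are a standard choice. When the data lie on a $d$-dimensional manifold $\mathcal M$, one hopes that the difficulty depends on $\mathcal M$ and not on the space around it.

Cheng and Xie [6] proved a result of this kind for kernels $h(\|x-y\|^2/\gamma^2)$, which need not be positive semi-definite (PSD). Their detection rate is expressed through intrinsic quantities: the dimension $d$, the Hölder order $\beta$ in the geodesic distance, and $\Delta_2=\int_{\mathcal M}(p-q)^2dV$. The embedding enters through constants, in particular a cap on $\gamma$ that depends on the reach. However, one Riemannian manifold has isometric embeddings of arbitrarily small reach. Rotated copies of an image, for example, trace a closed curve that can bend sharply when the image has fine texture. This suggests two questions.

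**Question 1.** With the intrinsic geometry held fixed, how much harder can the embedding make the testing problem?

**Question 2.** Is a well-tuned kernel test as insensitive to the embedding as any test can be?

We answer Question 1 by determining the minimax rate jointly in $n$ and the reach $\tau$ (Theorem 3.4). Put
$$\Delta_{\rm int}=n^{-4\beta/(d+4\beta)},\qquad \Delta_{\rm ext}=\frac1{n\tau^{d/2}(1+n\tau^d)}.$$
The rate is $\Delta_{\rm int}+1\wedge\Delta_{\rm ext}$. When $n\tau^d\lesssim1$, the second term is the cost of comparing distributions on $\tau^{-d}$ unrelated cells. When $n\tau^d\gg1$, chains of samples reveal how the cells fit together. The hardest departures then lie where the density is about $1/(n\tau^d)$, because there the chains break.

The answer to Question 2 is negative exactly when $d<4\beta$: the best rate for a fixed kernel is $\Delta_{\rm int}+1\wedge(n\tau^{d/2})^{-1}$ (Theorem 4.1). If the densities are bounded below and $d\ge2$, percolation removes the cost of the embedding once $n\tau^d$ exceeds a constant (Theorem 4.2). For a surface with $\beta=2$, the intrinsic rate $n^{-4/5}$ is therefore attainable in the following ranges.

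| Setting | Necessary and sufficient order of the reach |
|---|---|
| Fixed kernel | $\tau\gtrsim n^{-1/5}$ |
| Any test | $\tau\gtrsim n^{-2/5}$ |
| Any test, densities bounded below | $\tau\gtrsim n^{-1/2}$ |

The term $\Delta_{\rm int}$ is classical. It goes back to Ingster [11], and Li and Yuan [12] attain it with Gaussian kernels in Euclidean space. Arias-Castro, Pelletier and Saligrama [2, Section 4] obtain it on unknown low-dimensional supports whose extrinsic regularity is held fixed. Later work treats other statistics on manifolds [20] and fast tests on latent subspaces [7].

On small reach, the closest result we know is that of Berenfeld and Hoffmann [3, Theorem 2.6]: pointwise density estimation is impossible without a reach bound. In semi-supervised learning, Singh, Nowak and Zhu [18] compare a margin with the sample spacing, and Niyogi [14] uses convoluted curves to prove lower bounds. We are not aware of earlier matching bounds in the reach for two-sample testing.

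Our test uses the Isomap graph distance [19], analyzed by a chain argument as in [4], and sign-flip calibration as in [17]. The lower bounds combine a new family of isometric embeddings, built with Nash's theorem [13], with the information-percolation idea of [1, 16]. Theorem 4.2 uses the Lipschitz percolation argument of [8].

Section 2 gives preliminaries. Section 3 presents the test and the minimax rate, Section 4 the two extensions, and Section 5 the remaining questions. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Kernel statistics

For a symmetric kernel $K$ and deterministic weights $w_{ij}$, let
$$\widehat T=\sum_{i<j}w_{ij}H_{ij},\qquad H_{ij}=K(x_i,x_j)+K(y_i,y_j)-K(x_i,y_j)-K(y_i,x_j).\tag{1}$$
This covers the U-statistic, block and linear-time forms of MMD. Swapping $x_i$ with $y_i$ changes the sign of $H_{ij}$ for every $j\ne i$. The biased statistic of [6] is (1) plus a term unchanged by such swaps, which can be absorbed in the threshold.

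### 2.2 Test level and power

The test rejects when $\widehat T>t_{\rm thres}$. We ask for Type-I error at most $\alpha$ and Type-II error at most $\epsilon$. The *sign-flip threshold* is the $(1-\alpha)$-quantile, given the data, of $\sum_{i<j}w_{ij}\varepsilon_i\varepsilon_jH_{ij}$, where the $\varepsilon_i$ are independent fair signs. It gives level $\alpha$ because swaps preserve the law of the data under $H_0$.

### 2.3 Intrinsic geometry and reach

Let $(\mathcal M,g)$ be a compact Riemannian manifold with distance $d_{\mathcal M}$, geodesic balls $B(x,r)$ and volume $dV$. Fix $r_0\le1$ such that every $\exp_x$ is 2-bi-Lipschitz on the ball of radius $r_0$.

We use the Hölder constants of [6]. For $\beta\le1$ this is the usual seminorm for $d_{\mathcal M}$. For $1<\beta\le2$ it is $\|\nabla f\|_\infty$ plus the $(\beta-1)$-Hölder seminorm of $\nabla f$, defined by parallel transport. If $f$ has Hölder constant at most $L$, then
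$$\big|f(\exp_xv)-f(x)-\mathbf 1_{\beta>1}\langle\nabla f(x),v\rangle\big|\le L|v|^\beta,\qquad |v|\le r_0.\tag{2}$$

The *reach* of a closed subset of $\mathbb R^m$ is the largest $\tau$ such that every point at distance less than $\tau$ from the set has a unique nearest point in it. We use two facts.

- An embedded manifold has reach at least $\tau$ if and only if $\operatorname{dist}(y-x,T_x\mathcal M)\le\|y-x\|^2/(2\tau)$ for all its points $x,y$ [9, Theorem 4.18].
- In that case $d_{\mathcal M}(x,y)\le2\tau\arcsin(\|x-y\|/2\tau)$ whenever $\|x-y\|<2\tau$ [5]. In particular,

$$\|x-y\|\le\tau\quad\Longrightarrow\quad d_{\mathcal M}(x,y)\le2\|x-y\|.\tag{3}$$

### 2.4 Notations

We write $\wedge$ and $\vee$ for minimum and maximum. Constants $c,C>0$ may depend on $(\mathcal M,g)$, $\beta$, $L$ and $\epsilon$. In the minimax statements, where $\asymp$ denotes equality up to such constants, they may also depend on $\alpha$. They never depend on $n$, $m$, $\tau$, $\gamma$ or the embedding. For simplicity $n\ge4$ is even.

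## 3 Theoretical properties of tests under small reach

### 3.1 Manifold data with an unknown embedding

**Assumption 1 (Data manifold).** $(\mathcal M,g)$ is a smooth compact connected $d$-manifold without boundary, of volume one. Samples are observed through an unknown smooth isometric embedding $\iota:\mathcal M\to\mathbb R^m$ of reach at least $\tau$.

**Assumption 2 (Data density).** The densities $p,q$ with respect to $dV$ have Hölder constants at most $L$, for an order $0<\beta\le2$.

The densities are then bounded above. As in [6], they may vanish. We identify $x$ with $\iota(x)$ when the embedding is fixed.

Let $\Delta^*(n,\tau)$ be the infimum of those $\Delta$ for which some test, uniformly under these assumptions, has level $\alpha$ and has power at least $1-\epsilon$ whenever $\Delta_2\ge\Delta$. The test may know $(\mathcal M,g)$.

### 3.2 A graph-distance kernel and the population statistic

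Call the $n$ points in the first $n/2$ pairs $(x_i,y_i)$ *landmarks*. Let $N_\tau(x)$ count the landmarks within Euclidean distance $\tau$ of $x$. Let $d_G(x,y)$ be the least length of a polygonal path from $x$ to $y$ whose intermediate vertices are landmarks and whose steps have length at most $\tau$. It is infinite if no such path exists. For a bandwidth parameter $\gamma$, define
$$R(x)=\gamma\wedge\tau\big(1+N_\tau(x)\big)^{2/d},\qquad K(x,y)=\frac{\mathbf 1\{d_G(x,y)\le R(x)\wedge R(y)\}}{(R(x)\vee R(y))^d}.\tag{4}$$

Our statistic $\widehat T$ is the average of $H_{ij}$ over $n/2<i<j\le n$, and we use the sign-flip threshold. Given the landmarks, the mean of $\widehat T$ is
$$T=\iint K(x,y)\,(p-q)(x)\,(p-q)(y)\,dV(x)\,dV(y).$$

Unlike a nearest-neighbor bandwidth, $R$ grows with the density, since long paths exist only where samples are plentiful. The kernel need not be PSD. When $\gamma\le\tau$ it is the indicator kernel $\gamma^{-d}\mathbf 1\{\|x-y\|\le\gamma\}$.

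In the next three statements, Assumptions 1 and 2 hold and $\gamma,\tau\le r_0/10$.

**Lemma 3.1.** There are $c,C$ such that, if $\Delta_2\ge C\gamma^{2\beta}$, then $T\ge c\Delta_2$ with probability at least $1-\epsilon/2$.

### 3.3 Control of the deviation and the threshold

Put $\mathcal E=\gamma^{2\beta}+n^{-1}\gamma^{-d/2}+\Delta_{\rm ext}$.

**Proposition 3.2.** With probability at least $1-\epsilon/2$,
$$|\widehat T-T|\le C\big(\sqrt{\Delta_2/n}+\mathcal E\big)\qquad\text{and}\qquad t_{\rm thres}\le C\log(e/\alpha)\,\mathcal E.$$

### 3.4 Test power and the minimax rate

**Theorem 3.3 (Power).** The test has level $\alpha$. Its power is at least $1-\epsilon$ whenever $\Delta_2\ge C\log(e/\alpha)\,\mathcal E$.

With $\gamma\asymp n^{-2/(d+4\beta)}$, this guarantee is optimal.

**Theorem 3.4 (Minimax rate).** Let $\alpha+\epsilon<1$. For every $(\mathcal M,g)$ as in Assumption 1 there are $m_0=m_0(d)$, $L_0$ and $\tau_0>0$ such that, for $m\ge m_0$, $L\ge L_0$ and $\tau\le\tau_0$,
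$$\Delta^*(n,\tau)\asymp n^{-4\beta/(d+4\beta)}+1\wedge\frac1{n\tau^{d/2}(1+n\tau^d)}.$$

For the lower bound we fold many pairs of small patches onto each other, with $p>q$ on one patch and $p<q$ on the other. The two sheets stay about $\tau$ apart and twist around each other at random on that scale. Only a chain of samples can reveal whether two observations lie on the same sheet.

On a general manifold the two patches are not isometric, and this could identify the sheets. We absorb the difference of their metrics in a much finer random corrugation, which only very close pairs of samples can see.

**Remark 3.1 (Unknown reach and smoothness).** The level holds for any values of $\gamma$ and $\tau$ in (4). One can therefore run $O(\log^2n)$ dyadic choices, down to order $n^{-2/d}$, with a Bonferroni correction. By Theorem 3.3 this costs at most a factor of order $\log\log n$.

## 4 Theoretical extensions to fixed kernels and densities bounded below

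In this section $m$, $L$ and $\tau$ are as in Theorem 3.4.

### 4.1 Fixed kernels

A *fixed-kernel test* uses (1) with any measurable symmetric kernel on $\mathbb R^m$ that does not depend on the data or on $\iota$. The kernel may depend on $n,\tau,\beta$ and $(\mathcal M,g)$. The threshold may be any function of the unordered pairs $\{x_i,y_i\}$ and of independent randomness. This allows deterministic, permutation and sign-flip thresholds. Define $\Delta^{\rm fix}(n,\tau)$ as we defined $\Delta^*$, using only these tests.

**Theorem 4.1.** If $\alpha+\epsilon$ is smaller than a positive constant depending only on $d$, then
$$\Delta^{\rm fix}(n,\tau)\asymp n^{-4\beta/(d+4\beta)}+1\wedge\frac1{n\tau^{d/2}}.$$

Thus fixed kernels attain $\Delta_{\rm int}$ exactly when $\tau\gtrsim n^{-2/(d+4\beta)}$. For $d\ge4\beta$ they are minimax optimal at every reach. For $d<4\beta$, the kernel (4) attains $\Delta_{\rm int}$ down to the polynomially smaller reach $n^{-4(d+2\beta)/(3d(d+4\beta))}$.

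### 4.2 Densities bounded below

Fix $0<\rho_{\min}\le1/2$. Define $\Delta^+(n,\tau)$ as we defined $\Delta^*$, with the added assumption $p,q\ge\rho_{\min}$.

**Theorem 4.2.** Let $d\ge2$ and $\alpha+\epsilon<1$. There are $c,C$ such that
$$\Delta^+(n,\tau)\asymp\begin{cases}\Delta_{\rm int}+1\wedge(n\tau^{d/2})^{-1},& n\tau^d\le c,\\ \Delta_{\rm int},& n\tau^d\ge C/\rho_{\min}.\end{cases}$$
The second rate is attained by the kernel (4) with $R\equiv\gamma$.

When $d<4\beta$, the rate is $n^{-1/2}$ at $n\tau^d=c$. A constant factor more data improves it to $n^{-4\beta/(d+4\beta)}$. The graph does not need to be connected for this to happen.

## 5 Discussion

The upper bounds use the embedding only through (3), so they apply whenever short chords are comparable to geodesics. In the lower bounds, both the radius of curvature and the gap between sheets are of order $\tau$. We have not determined the rate when the extrinsic curvature is bounded and only the gap is small.

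Theorem 4.2 leaves open the case $d=1$ and the window between its two constants. The restriction $\beta\le2$ is used to compare a density at nearby points and to match the metrics of paired patches. Higher smoothness, boundaries and noise would need further arguments.

## Appendix A. Proofs

### A.1 Proofs of the upper bound

Write $f=p-q$ and $\mu=(p+q)/2$. We use three facts.

**(F1)** If $r\le r_0$ and $\mu(x)\ge4Lr^\beta$, then $\mu(x)/4\le\mu\le3\mu(x)$ on $B(x,r)$. Indeed, adding (2) for $\pm v$ and using $\mu\ge0$ gives $\mu(y)\le2\mu(x)+2Ld_{\mathcal M}(x,y)^\beta$. The same holds with $x$ and $y$ exchanged.

**(F2)** The number $N$ of landmarks in a set $S$ is a sum of independent Bernoulli variables, with $\mathbb EN=n\int_S\mu$. Hence $\mathbb P(N=0)\le e^{-\mathbb EN}$. Chernoff's bound gives $\mathbb E(1+N)^{-2}\le C(1+\mathbb EN)^{-2}$.

**(F3)** By (3), $d_{\mathcal M}\le2d_G$. So $K(x,\cdot)\le R(x)^{-d}\mathbf 1_{B(x,2R(x))}$, and $k(x):=\int K(x,y)\,dV(y)\le C$.

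*Proof of Lemma 3.1.* Suppose $\Delta_2\ge A\gamma^{2\beta}$, with $A$ large. By symmetry of $K$,
$$T=\int f^2k-\frac12\iint K(x,y)\,(f(x)-f(y))^2.\tag{5}$$

*The second term.* By (2) and (F3), it is at most $C(\gamma^{2\beta}+\mathbf 1_{\beta>1}\gamma^2\|\nabla f\|_2^2)$. For $\beta>1$, square the bound on $\langle\nabla f(x),v\rangle$ given by (2), average over $|v|\le r$ and integrate in $x$. This gives
$$r^2\|\nabla f\|_2^2\le C(\Delta_2+r^{2\beta}).$$
Taking $r=c\Delta_2^{1/(2\beta)}\le r_0$ yields $\|\nabla f\|_2^2\le C\Delta_2^{1-1/\beta}$. In both cases the second term is at most $CA^{-1/2}\Delta_2$.

*The first term.* The set $\Omega=\{f^2\ge\Delta_2/2\}$ satisfies $\int_\Omega f^2\ge\Delta_2/2$. We claim that each $x\in\Omega$ has a deterministic radius $r_x\le\gamma$ such that
$$\mathbb P\big(K(x,y)<c\,r_x^{-d}\big)\le\epsilon/8\qquad\text{for all }y\in B(x,r_x),\tag{6}$$
with $c$ independent of $A$.

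Grant the claim. Markov's inequality, applied to the volume of the exceptional $y$, gives $\mathbb P(k(x)<c)\le\epsilon/4$. Applying it again with the measure $f^2dV$ on $\Omega$ gives $\int f^2k\ge c\Delta_2$ with probability at least $1-\epsilon/2$. The lemma then follows from (5) for large $A$.

If $\gamma\le\tau$, (6) holds with $r_x=\gamma$. Suppose $\tau<\gamma$. Since $\mu(x)\ge|f(x)|/2\ge\sqrt{A/8}\,\gamma^\beta$, fact (F1) applies on $B(x,3\gamma)$. Put
$$\lambda=n\tau^d\mu(x),\qquad R_*=\gamma\wedge\tau(1+\lambda)^{2/d}.$$
For $y\in B(x,\gamma)$, (3) gives $\mathbb EN_\tau(y)\asymp\lambda$. By (F2) and Markov's inequality there is $C_1\ge1$ such that both $R(x)$ and $R(y)$ lie in $[R_*/C_1,C_1R_*]$, except with probability $\epsilon/16$.

Take $r_x=aR_*$ with $a\le1/(2C_1)$, and let $r=d_{\mathcal M}(x,y)\le r_x$. If $r\le\tau$, then $d_G(x,y)\le r$. Otherwise divide a minimizing geodesic into $\lceil2r/\tau\rceil\le3r/\tau$ equal pieces. If each division point has a landmark within geodesic distance $\tau/6$, then $d_G(x,y)\le2r$. By (F2), this fails with probability at most
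$$3a(1+\lambda)^{2/d}e^{-c\lambda}\le Ca,$$
which is at most $\epsilon/16$ for a small constant $a$. Outside these two events, $K(x,y)\ge(C_1R_*)^{-d}$. This proves (6). ∎

*Proof of Proposition 3.2.* Let $M=\iint K(x,y)^2\mu(x)\mu(y)$. By symmetry, the inequality $2\mu(x)\mu(y)\le\mu(x)^2+\mu(y)^2$ and (F3),
$$M\le C\int R^{-d}\mu^2.$$
If $\gamma\le\tau$, this is at most $C\gamma^{-d}$. Otherwise use $R^{-d}\le\gamma^{-d}+\tau^{-d}(1+N_\tau)^{-2}$. Where $\mu(x)\ge4L\tau^\beta$, (F1) gives $\mathbb EN_\tau(x)\ge cn\tau^d\mu(x)$. By (F2) and the boundedness of $\mu$,
$$\mathbb EM\le C\big(\gamma^{-d}+\tau^{-d}(1+n\tau^d)^{-2}+\tau^{2\beta-d}\big),$$
where the last term accounts for the points with $\mu<4L\tau^\beta$.

If $n\tau^{d+\beta}\le1$, then $\tau^{\beta-d/2}/n\le2\Delta_{\rm ext}$. If not, then $\tau^{\beta-d/2}/n\le\tau^{2\beta}\le\gamma^{2\beta}$. Hence in all cases $\mathbb EM\le Cn^2\mathcal E^2$.

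Now condition on the landmarks. We have $\mathbb EH_{ij}^2\le16M$ and $\mathbb E[H_{ij}\mid x_i,y_i]=Kf(x_i)-Kf(y_i)$, where $Kf=\int K(\cdot,y)f(y)\,dV(y)$. Schur's test and (F3) give $\|Kf\|_2^2\le C\Delta_2$. The variance formula for U-statistics then gives
$$\operatorname{Var}\widehat T\le C(\Delta_2/n+M/n^2).$$
A homogeneous quadratic form in fair signs, with zero diagonal, has $(1-\alpha)$-quantile at most $C\log(e/\alpha)$ times its standard deviation [15, Theorem 9.23]. Therefore $t_{\rm thres}\le C\log(e/\alpha)\,n^{-2}(\sum H_{ij}^2)^{1/2}$. Average these second-moment bounds over the landmarks and apply Markov's inequality. ∎

*Proof of Theorem 3.3.* The level follows from Section 2.2, conditionally on the landmarks. With probability at least $1-\epsilon$, the two preceding results give
$$\widehat T-t_{\rm thres}\ge c\Delta_2-C\sqrt{\Delta_2/n}-C\log(e/\alpha)\,\mathcal E.$$
Since $\mathcal E\ge1/n$, this is positive under the stated condition. ∎

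### A.2 Construction of the folded embeddings

Write $|dJ|^2$ for the pullback of the Euclidean metric by a map $J$. If $\|J\|\equiv r$ and $\chi$ is a scalar function, then
$$|d(\chi J)|^2=\chi^2|dJ|^2+r^2d\chi^2.\tag{7}$$

Nash's theorem [13] embeds every closed smooth Riemannian manifold smoothly and isometrically in some $\mathbb R^N$, with $N$ depending only on its dimension. We use it with parameters. Let $g_y$ be metrics on a closed manifold or a closed cube, smooth in a parameter $y$ ranging over a compact box. Extend $g_y+|dy|^2$ to a closed manifold, embed it, and restrict to slices. This gives maps $J_y$ with $|dJ_y|^2=g_y$, bounded in $C^2$ uniformly in $y$.

We may also *wrap* a map $J$ to radius $r$, replacing each coordinate $J_l$ by $r'e^{iJ_l/r'}$ with $r'=r/\sqrt N$. Wrapping preserves $|dJ|^2$, makes $\|J\|\equiv r$, and adds $O(1/r)$ to the Hessian.

Fix scales $0<\ell\le s\le s_0$, where $s_0$ is a small constant. Let $\kappa=8,4,3$ for $d=1$, $d=2$, $d\ge3$ respectively, so that $\kappa d\ge8$. Put
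$$\delta=s^\kappa,\qquad t=\ell/s,\qquad t'=\sqrt\delta\,t.$$

**Step 1: nearly isometric patches.** Fix a chart $z$ onto $(-3,3)^d$ and a smooth orthonormal frame on it. If $d=2$, choose the chart so that the Gauss curvature does not depend on $z_1$. This is possible because the curvature is either constant or a coordinate function near some point.

A *block* is a cube $s(k+[0,1]^d)\subset[-1,1]^d$ with $k\in\mathbb Z^d$. For a block with center $o$, put $o^\pm=o\pm\eta_0se_1$ and parametrize two patches by
$$u\mapsto\exp_{o^\pm}(\eta_0^2su),\qquad u\in[-4,4]^d.$$
For a small constant $\eta_0$, the patches are disjoint and lie within $C\eta_0s$ of $o$.

By the expansion of the metric in normal coordinates, $s^{-2}g$ has the following form on the two patches:
$$g^\pm=\eta_0^4|du|^2+s^2P_2(o^\pm,u)+s^3P_3(o^\pm,s,u).$$
Here $P_2$ and $P_3$ are smooth, and $P_2$ depends on its base point only through the curvature tensor. Since $o^+-o^-=2\eta_0se_1$, the difference $g^+-g^-$ is smoothly divisible by $s^3$. For $d=2$ the $P_2$ terms cancel, so it is divisible by $s^4$. For $d=1$ it vanishes. Thus
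$$g^\pm=\bar g\pm\delta h,\tag{8}$$
with $\bar g$ and $h$ smooth in $(o,s,u)$ up to $s=0$.

On the patches, let $\sigma=\pm1$ indicate the *sheet*. Let $x^+$ be the point of the $+$ patch with the same block and the same $u$ as $x$. Let $Q_r$ be the set of patch points, over all blocks, with $|u|_\infty\le r$. Fix two smooth functions of $u$, extended by constants to $\mathcal M$:

- $\chi\in[0,1]$ equals $1$ on $Q_2$ and $0$ outside $Q_3$;
- $\vartheta$ equals $0$ on $Q_1$ and $\pi/2$ outside $Q_{3/2}$.

**Step 2: random corrugations with a deterministic metric.** Take $\psi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\psi(\cdot-j)^2=1$. For $j\in\mathbb Z^d$ put $\psi_j(v)=\prod_l\psi(v_l-j_l)$. Choose a constant $A$ and a smooth $\Theta$ with $\Theta'^2=A-\sum_j\psi'(\cdot-j)^2>0$.

For a map $I$ into $\mathbb R^N$ and phases $\theta_j\in(\mathbb R/2\pi\mathbb Z)^N$, define
$$\Gamma_t[I,\theta](u)=t\Big(\sum_j\psi_j(u/t)\,\mathbf e_{j\bmod2}\otimes e^{i(I(u)/t+\theta_j)},\ \sqrt N\,e^{i\Theta(u/t)}\Big).$$
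The $\mathbf e$'s are the standard basis of $\mathbb R^{2^d}$, and $\Theta$ and the exponentials act coordinatewise. Bumps with the same $j\bmod2$ have disjoint supports, and $\sum_j(\psi\psi')(\cdot-j)=0$. Hence, whatever the phases,
$$\|\Gamma_t\|^2=N(1+d)t^2,\qquad|d\Gamma_t|^2=|dI|^2+NA|du|^2.\tag{9}$$

Fix an isometric embedding $E$ of $\mathcal M$. For a large constant $C_0$, Nash's theorem with parameters gives maps $I^\pm$ with $|dI^\pm|^2=C_0|du|^2\pm h$. For a small constant $\eta$, define on the patches
$$F=\big((1-\chi)E+\chi E(o),\ s\chi,\ s\chi u\big),$$
$$G_1=\eta s\chi\,\Gamma_t[\sigma\pi t/2,\theta],\qquad G_2=\sqrt\delta\,s\chi\,\Gamma_{t'}[I^\sigma,\theta'].$$
Elsewhere put $F=(E,0,0)$ and $G_1=G_2=0$.

In $G_1$ we have $N=1$, and we take $\omega_j=e^{i\theta_j}$ to be fair signs. Thus $G_1$ depends on the sheet only through the products $\sigma\omega_j$. The phases $\theta'_j$ are uniform. All signs and phases are independent, also across blocks.

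The metric that remains to be realized is
$$g_1=g-\eta^2|dF|^2-|dG_1|^2-|dG_2|^2-\eta^2s^2d\vartheta^2.$$
By (7)–(9), it is deterministic and has two properties.

(a) On $Q_2$ it has the same expression in $u$ on both sheets, because the term $s^2\sigma\delta h$ cancels.

(b) It equals $(1-\eta^2)g-s^2a$, where $a$ vanishes outside the patches. In the block coordinate $w=z/s-k$, the tensor $a$ is supported in a fixed compact subset of the open unit cube. It has size $O(\eta^2+\delta)$ and is smooth in $(o,s,t)$ up to $s=0$ and $t=0$.

For (b), note that $(E-E(o))/s$ and the change of variables between $u$ and $w$ extend smoothly to $s=0$.

**Step 3: realizing $g_1$.** Take a cutoff $\chi_0$ supported in the chart and equal to $1$ on $[-1,1]^d$. Choose $c_0>0$ with $c_0\chi_0^2|dz|^2\le g/4$. Let $\xi(w)$ be smooth and periodic, equal to $0$ on the compact set in (b) and to $\pi/2$ near the boundary of the unit cube. Choose $r>0$ with $r^2d\xi^2\le c_0|dw|^2/2$.

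For small $\eta$ and $s_0$, the forms $c_0|dw|^2-r^2d\xi^2-a$ are a smooth family of metrics on the torus. Realize them by maps $J_a$ wrapped to radius $r$, and let $J_0$ correspond to $a=0$. On each lattice cube put
$$W=(\cos\xi\,J_a,\ \sin\xi\,J_0),$$
with $a=0$ on cubes that are not blocks. These maps join smoothly, and (7) gives $|dW|^2=c_0|dw|^2-a$ and $\|W\|\equiv r$. Consequently
$$g_1-|d(s\chi_0W)|^2=(1-\eta^2)g-c_0\chi_0^2|dz|^2-s^2r^2d\chi_0^2.$$
The right side is a metric on $\mathcal M$, smooth in $s\in[0,s_0]$. Realize it, append $s\chi_0W$, and wrap to radius $\eta s$. We obtain a map $J$ with $|dJ|^2=g_1$, $\|J\|\equiv\eta s$ and Hessian $O(1/s)$.

Finally, set
$$\Phi(x)=\big(\cos\vartheta\,J(x^+),\ \sin\vartheta\,J(x)\big),\qquad\iota=(\eta F,\Phi,G_1,G_2).$$

**Lemma A.1.** The map $\iota$ is a smooth isometric embedding in $\mathbb R^{m_0(d)}$ with reach at least $c_*\ell$, for a constant $c_*>0$. On $Q_1$, the maps $F$ and $\Phi$ depend only on the block and on $u$.

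*Proof.* The last statement follows from the definitions. By (a) and (7), $|d\Phi|^2=g_1+\eta^2s^2d\vartheta^2$, so $|d\iota|^2=g$. The Hessians of $F$ and $\Phi$ are $O(1/s)$. Those of $G_1$ and $G_2$ are $O(1/(st))$ and $O(\sqrt\delta/(st'))$. All are $O(1/\ell)$.

Put $\Lambda=\|\iota(x)-\iota(y)\|$. We show that
$$\Lambda\ge c\,(d_{\mathcal M}(x,y)\wedge\ell).\tag{10}$$
If $x,y\notin Q_3$, this holds because $E$ is bi-Lipschitz. If both lie in $Q_3$ but in different blocks, the first components of $F$ are within $C\eta_0s$ of the images of the two centers. Hence $\Lambda\ge cs$ for small $\eta_0$.

Otherwise, say $x\in Q_3$ lies in the block with center $o$. The first components of $F$ differ by
$$(1-\chi(y))(E(x)-E(y))+(\chi(y)-\chi(x))(E(x)-E(o)).$$
Since $\eta s|\chi(x)-\chi(y)|\le\Lambda$, we get $(1-\chi(y))\,d_{\mathcal M}(x,y)\le C\Lambda$. So (10) holds unless $\chi(y)>3/4$ and $\Lambda<\eta s/4$.

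In that remaining case $\chi(x)>1/2$, and the last component of $F$ gives $s|u(x)-u(y)|\le C\Lambda$. Let $x'$ be the point of the patch of $y$ with $u(x')=u(x)$. Then $d_{\mathcal M}(x',y)\le C\Lambda$. If $x'=x$ we are done. If not, $x$ and $x'$ lie on opposite sheets, and
$$\eta\ell\le\|G_1(x)-G_1(x')\|\le\Lambda+d_{\mathcal M}(x',y)\le C\Lambda.$$
This proves (10), so $\iota$ is an embedding.

By the Hessian bound, the distance from $\iota(y)-\iota(x)$ to the tangent space at $x$ is at most $\Lambda\wedge Cd_{\mathcal M}(x,y)^2/\ell$. By (10) this is at most $C\Lambda^2/\ell$. Federer's criterion gives the reach bound. ∎

### A.3 Proof of Theorem 3.4

The upper bound follows from Theorem 3.3 and the boundedness of $\Delta_2$. We prove the lower bound for each term.

**The intrinsic term.** This is Ingster's argument. Use the embedding $E$, taking $\tau_0$ below its reach, and let $r=r_0n^{-2/(d+4\beta)}$. Choose about $r^{-d}$ smooth functions $\phi_j$ with disjoint supports such that $\int\phi_j=0$, $\|\phi_j\|_2^2\asymp r^d$ and $\|\nabla^i\phi_j\|_\infty\le Cr^{-i}$ for $i\le2$.

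Take $p=1$ and $q=1+cr^\beta\sum_j\pm\phi_j$ with fair signs. For small $c$ we have $q\ge1/2$ and $\Delta_2\asymp\Delta_{\rm int}$. The $\chi^2$-divergence of this mixture from the null is at most
$$\prod_j\cosh(nc^2r^{2\beta}\|\phi_j\|_2^2)-1\le e^{Cc^4}-1.$$
So for small $c$ no test has errors $\alpha$ and $\epsilon$.

**Densities for the extrinsic term.** Let $\ell=\tau/c_*\le1$. For parameters $0<\rho\le1$ and $0<b\le1/4$, set $s=s_0b^{4/(\kappa d)}$. Then
$$s\ge s_0\sqrt b,\qquad\delta^{d/2}\le b^2.\tag{11}$$
Suppose for now that $\ell\le s$, and use the random embedding of Lemma A.1.

On the patches write $dV=s^dv^\pm(u)\,du$, and let $\bar v=(v^++v^-)/2$. Fix a smooth density $\nu$ vanishing on the chart cube $[-1,1]^d$. Fix a nonzero smooth $\phi(u)\in[0,1]$ supported in $Q_{1/2}$. Define
$$\mu=\rho\big(1+\chi\,(\bar v/v^\sigma-1)\big)+(1-\rho)\nu,\qquad p=\mu(1+b\sigma\phi),\qquad q=\mu(1-b\sigma\phi).$$
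The term containing $\chi$ integrates to zero, and it makes $\mu\,dV$ the same on both sheets of $Q_2$. So $\mu$, $p$ and $q$ integrate to one.

By (8), $\bar v/v^\sigma-1$ and its $u$-derivatives are $O(s^3)$. Hence $p,q\ge\rho/2$ for small $s_0$. The Hölder constants are at most $C(1+bs^{-\beta})$, which by (11) is bounded by a constant $L_0$. Also $\Delta_2\asymp b^2\rho^2$. We compare the alternative $(p,q)$ with the null $(\mu,\mu)$.

**What the observations reveal.** The *folded position* of $x$ is its block and its coordinate $u$ if $x\in Q_1$, and is $x$ itself otherwise. It has the same law under $p$, $q$ and $\mu$. Given the folded positions, the sheets of the observations in $Q_1$ are independent, with means $b\phi$, $-b\phi$ and $0$ respectively.

Say that two observations in $Q_3$ are *linked* if they share a block and $|u-u'|_\infty<2t$. Call the link *short* if $|u-u'|_\infty<2t'$. Unlinked observations involve disjoint sets of signs $\omega_j$. Observations not joined by a short link involve disjoint sets of phases $\theta'_j$. Given one observation, (11) shows that another satisfies
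$$\mathbb P(\text{link})\le C\rho\ell^d,\qquad\mathbb P(\text{short link})\le C\rho\ell^db^2.\tag{12}$$

Call a connected component of the link graph *hidden* if it lies in $Q_1$ and has no short link. Flipping all the sheets in a hidden component can be undone by flipping its signs $\omega_j$ and shifting its phases $\theta_j'$. No other observation involves these variables, and their law is preserved. So, given the folded positions and the sheets, the law of the data is invariant under this flip. We may therefore multiply the sheets in each hidden component by an independent fair sign.

After doing so, consider the likelihood ratio of the sheets against fair signs. It factors over components. On a hidden component it is
$$\sum_{|S|\text{ even}}\ \prod_{x\in S}\big(\pm b\phi(x)\sigma(x)\big),$$
where $S$ ranges over subsets of the component. Its second moment is at most $\sum_{|S|\text{ even}}b^{2|S|}$. Each even set splits into pairs, so this is at most $1+b^4$ raised to the number of pairs in the component. In the other components, each observation in $Q_{1/2}$ contributes a factor at most $1+b^2$.

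Let $Z$ count the pairs of observations in a common component. Let $Z'$ count the observations in $Q_{1/2}$ whose component is not hidden. Pinsker's inequality and the bound $\mathrm{KL}\le\log(1+\chi^2)$ for divergences show that the total variation distance between the two laws of the data satisfies
$$\mathrm{TV}^2\le b^4\,\mathbb EZ+b^2\,\mathbb EZ'.\tag{13}$$

**Choice of parameters.** Take
$$\rho=1\wedge\frac{c_1}{n\ell^d},\qquad b^2=c_2\Big(1\wedge\frac1{n\rho\ell^{d/2}}\Big).$$
Then $b^2\ge c\ell^{d/2}$, and hence $s\ge c\ell^{1/3}$. For small $\tau_0$ this gives both $\ell\le s$ and $2^{-s/(4\ell)}\le b^2$.

For small $c_1$, (12) shows that the expected number of self-avoiding paths with $k\ge1$ links is at most
$$Cn\rho\,(Cn\rho\ell^d)^k\le Cn^2\rho^2\ell^d\,2^{-k}.$$
Thus $\mathbb EZ\le Cn^2\rho^2\ell^d$. An observation counted by $Z'$ starts a self-avoiding path that either ends with a short link or leaves $Q_1$. The first requirement gains a factor $b^2$ by (12). The second needs at least $s/(4\ell)$ links. Hence $\mathbb EZ'\le Cn^2\rho^2\ell^db^2$.

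By (13), $\mathrm{TV}^2\le Cb^4n^2\rho^2\ell^d\le Cc_2^2$. For small $c_2$ we have $\mathrm{TV}<1-\alpha-\epsilon$, so no test has the required errors. Finally,
$$\Delta_2\asymp\rho^2\wedge\frac{\rho}{n\ell^{d/2}}\asymp1\wedge\Delta_{\rm ext}.\qquad∎$$

### A.4 Proofs in Section 4

*Proof of Theorem 4.1.* For the upper bound, apply Theorem 3.3 with $\gamma=\tau\wedge n^{-2/(d+4\beta)}$. The kernel (4) is then a fixed kernel.

For the lower bound, Theorem 3.4 suffices unless $n\ell^d\ge1$. In that case use the densities of Section A.3 with $\rho=1$ and $b^2=c_2/(n\ell^{d/2})$. If $\ell>s$, then (11) gives
$$b^2\le C\big(\ell^{2\beta}\wedge(n\ell^{d/2})^{-1}\big)\le C\Delta_{\rm int},$$
and Theorem 3.4 again suffices. So assume $\ell\le s$.

*A coupling.* Generate the alternative as follows. Draw $n$ ordered pairs of independent folded positions. A fair sign $\varepsilon_i$ decides which member of pair $i$ belongs to the first sample. For each observation $x\in Q_1$, draw an independent sign $\zeta_x$ with mean $b\phi(x)$. Give $x$ the sheet $\zeta_x$ if it is in the first sample, and $-\zeta_x$ otherwise.

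Let $\widehat T$ be the resulting statistic. Let $\widehat T'$ be computed from the same points, relabeled by fresh fair signs $\varepsilon_i'$. The two statistics share their threshold. The relabeled pairs are independent with law $(p\otimes q+q\otimes p)/2$, whose $\chi^2$-divergence from $\mu\otimes\mu$ is at most $b^4$. Their joint law is therefore within total variation $b^2\sqrt n\le c_2$ of the null.

Put $D=\widehat T-\widehat T'$. If $D\le0$, the test accepts the original sample or rejects the relabeled one. A test with the required errors therefore satisfies
$$\alpha+\epsilon\ge\mathbb P(D\le0)-c_2.\tag{14}$$

*Removing the fine phases.* Replace $\zeta_x$ by a fair sign at every observation with a short link. By (12) and Pinsker's inequality, this changes the joint law by at most $Cb^2n\ell^{d/2}=Cc_2$ in total variation.

Now condition on the folded positions, on the sheets of those observations, and on all observed values of $G_2$. At an observation without a short link, the phases in $G_2$ are used by no other observation, and the law of its value does not depend on the sheet. So $\varepsilon$, $\varepsilon'$, $\omega$ and the remaining $\zeta$ are still independent with their original laws. Each kernel term in $D$ involves at most $2^{d+1}+6$ of these signs. Thus $D$ is a polynomial of at most that degree.

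*The mean of $D$.* We average over all signs except $\zeta$. Averaging over $\varepsilon'$ removes $\widehat T'$. A term of $\widehat T$ has the form $\pm w_{ij}\varepsilon_i\varepsilon_jK(\iota(x),\iota(x'))$, with $x$ in pair $i$ and $x'$ in pair $j$. The $\omega$-average of the kernel value is a function of the two sheets, and it is constant unless $x$ and $x'$ are linked. Averaging over $\varepsilon_i,\varepsilon_j$ retains only the coefficient of the product of two sheets that are both still random. Hence
$$\mathbb E[D\mid\zeta]=\sum_{\{x,x'\}\text{ linked}}a_{xx'}\zeta_x\zeta_{x'}$$
for some coefficients $a_{xx'}$. It follows that $\operatorname{Var}D\ge(1-b^2)^2\sum a_{xx'}^2$. If $Z_1$ is the number of links, Cauchy–Schwarz gives
$$|\mathbb ED|\le2b^2\sqrt{Z_1\operatorname{Var}D}.\tag{15}$$

*Anti-concentration.* A polynomial $X$ of degree $k$ in independent signs with means in $[-1/4,1/4]$ satisfies $\mathbb EX^4\le C^k(\mathbb EX^2)^2$ for an absolute constant $C$ [15, Theorem 10.21]. Apply this to $X=D-\mathbb ED$. Hölder's inequality bounds $\mathbb EX_-=\mathbb E|X|/2$ below by a multiple of $\sqrt{\operatorname{Var}D}$. The Paley–Zygmund inequality then gives
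$$\mathbb P\big(X\le-c_d\sqrt{\operatorname{Var}D}\big)\ge c_d,$$
with $c_d>0$ depending only on $d$.

By (12), $b^4\mathbb EZ_1\le Cc_2^2$. So for small $c_2$ we have $2b^2\sqrt{Z_1}\le c_d$ with probability at least $1/2$. On this event, (15) shows that $D\le0$ with conditional probability at least $c_d$. Now (14) gives $\alpha+\epsilon\ge c_d/2-Cc_2$. This is false when $\alpha+\epsilon<c_d/4$ and $c_2$ is small. Since $\Delta_2\asymp b^2\asymp(n\tau^{d/2})^{-1}$, the theorem follows. ∎

*Proof of Theorem 4.2.* If $n\tau^d\le c$, then $\rho=1$ in Section A.3, and both constructions there have $p,q\ge1/2$. This proves the first case. The intrinsic construction also gives the lower bound in the second case.

For the remaining upper bound, take $R\equiv\gamma\asymp n^{-2/(d+4\beta)}$. Then $M\le C\gamma^{-d}$, so Proposition 3.2 holds without $\Delta_{\rm ext}$. It remains to check (6) with $r_x=\gamma/7$. For this it suffices to show that
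$$\mathbb P\big(d_G(x,y)>7r\big)\le\epsilon/8\qquad\text{when }\tau<r:=d_{\mathcal M}(x,y)\le\gamma/7.$$

Let $k=\lceil5r/\tau\rceil$ and $h=r/k\in[\tau/6,\tau/5]$. Choose orthonormal $e_1,e_2\in T_x\mathcal M$ with $y=\exp_x(re_1)$. To each site $(i,j)\in\{0,\dots,k\}^2$, attach the image under $\exp_x$ of the open ball of radius $h/2$ about $h(ie_1+je_2)$. Call the site *empty* if this set contains no landmark. The sets are disjoint, so by (F2) any $U$ given sites are all empty with probability at most $\pi_0^U$, where $\pi_0=e^{-cn\rho_{\min}\tau^d}$.

Following [8], consider self-avoiding paths in $\{0,\dots,k\}\times\{-1,\dots,k\}$ that start in row $-1$. Each step either goes up by one onto an empty site, or moves by $(\pm1,-1)$. Let $j(i)\ge0$ be one more than the highest row that such a path reaches in column $i$. The diagonal steps give $|j(i+1)-j(i)|\le1$. The upward steps show that $(i,j(i))$ is not empty whenever $j(i)\le k$.

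If $j(0)>0$, some path ends in column $0$ after $U\ge1$ upward steps and fewer than $U$ diagonal steps. There are at most $9^U$ such paths. The same holds for column $k$. Thus $j(0)=j(k)=0$ except with probability
$$2\sum_{U\ge1}(9\pi_0)^U,$$
which is at most $\epsilon/8$ when $n\rho_{\min}\tau^d\ge C$.

On this event $j(i)\le k$ for all $i$, so each site $(i,j(i))$ contains a landmark. Consecutive landmarks are within $2(\sqrt2+1)h\le5h\le\tau$ of each other. The first and last are within $h$ of $x$ and $y$ respectively. Hence $d_G(x,y)\le5kh+2h\le7r$. The proof of Theorem 3.3 now gives the rate $\Delta_{\rm int}$. ∎
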